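# Universal Approximation at Fixed Size: Necessity of Exact Tokenizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Some activation functions give a network of one fixed size the universal approximation property (UAP). The standard constructions cut the input into cells with a staircase function and then assign a value to each cell. Yarotsky asked which structural properties make fixed-size universality possible. We answer this question for formulas built from arithmetic, comparisons, exp, log, sin and arbitrary activations from a broad class, which includes periodic and non-elementary functions. The fixed-size UAP holds if and only if a single formula exactly computes a *tokenizer*, a staircase whose value determines its input up to a bounded error. There is no intermediate regime: without a tokenizer, every continuous function that can be approximated at fixed size is analytic on a dense open set. For activations defined by integrals, the criterion reduces to two explicit identities. We show that both fail for the error function, so sinusoidal encodings combined with exact GELU are not universal at any fixed size.

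## 1 Introduction

Periodic functions appear throughout deep learning, as activations and as positional encodings. They change what a small network can express, because one large weight produces arbitrarily many oscillations.

The classical UAP lets the width grow with the accuracy [1]. With suitable activations, the architecture can stay fixed while only the weights change [2]. Yarotsky [3] called such activations superexpressive and proved that the pair sin, arcsin is an example. He later posed the problem of identifying the structural properties on which such universal formulas depend [4].

However, the published results come from particular constructions and particular obstructions. The main obstruction is a bound on the number of zeros, which is lost once a periodic activation is present. To our knowledge, no necessary and sufficient condition has been given. It has remained possible that cancellations between very large weights produce universality by some mechanism unrelated to the known ones.

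### 1.1 Contributions

Our use of density resembles an idea of Ma, Xu and Cai [5]. To prove universality of in-context learning over a finite vocabulary, they scan a dense positional encoding and keep only the "valid" positions, where the encoding is near a desired value. Density thus turns a fixed encoding into a free variable. We apply Kronecker's theorem to the phases inside an arbitrary sequence of networks, and obtain a necessary condition as well as a sufficient one.

1. We show that a conserved quantity of a linear flow on the phases, called a first integral, yields an exact tokenizer (Lemma 3).
2. When there is no first integral, we describe the continuous limits of fixed-size formulas with unrestricted weights (Theorem 5).
3. We deduce that the fixed-size UAP, the existence of an exact tokenizer, and the approximability of a single nowhere analytic function are equivalent (Theorem 6). This is the main result.
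4. We make the criterion explicit for activations defined by integrals (Theorem 7) and decide it for the error function (Theorem 8).

### 1.2 Related Works

**Universality at fixed size.** Universal formulas go back to Boshernitzan [6] and Laczkovich and Ruzsa [7]. Network versions appear in [2, 3, 8]. Recent constructions provide Sobolev accuracy [9], explicit weights [10], and control of neuron counts and parameter magnitudes [11, 12]. The passage from a staircase to the UAP follows [3], and we claim no novelty for that step.

**Obstructions.** Piecewise Pfaffian activations without periodic components are not superexpressive [3]. The same holds for networks with one transcendental layer and for certain sine networks with two hidden layers [4]. Deep sine networks, the subject of a conjecture in [4], are one instance of the class studied here. Our aim is a criterion for the whole class.

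**Tame geometry and differential algebra.** We use published results on o-minimal structures, resolution of singularities and differential fields, stated in Appendix B. Adjoining exponentials one at a time under the control of a valuation is a technique of Wilkie [13] and of van den Dries, Macintyre and Marker [14]. The proof of Theorem 8 adapts the descent in Liouville's theorem [15], whose version with error functions is due to Singer, Saunders and Caviness [16].

### 1.3 Outline

Section 2 defines the model and connects positional encodings with tokenizers. Section 3 treats activations without a first integral. Section 4 gives the characterization and its applications, and Section 5 concludes. The appendices contain complete proofs.

## 2 Background Materials

### 2.1 Notations

**Formulas.** The *base gates* are $1/t$, $\operatorname{sign}t$, $e^t$, $\log|t|$ and $\sin t$, with $1/0=\log 0=0$. Given a set $\mathcal A$ of activations, a *gate* is a base gate, a member of $\mathcal A$, or a derivative of any order of one of these. Derivatives are set to zero at non-analytic points.

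A *formula* is a finite expression in the inputs and real parameters that uses addition, multiplication and gates. Its *shape* is the expression with the parameters left free. Every feed-forward architecture with activations in $\mathcal A$ defines a shape, even if it contains softmax attention or normalization layers.

**Vocabulary.** A function $\tau:\mathbb R\to\mathbb R$ is a *tokenizer* if it takes finitely many values on each bounded interval and there is a constant $C$ such that
$$\tau(t)=\tau(t')\ \Longrightarrow\ |t-t'|\le C .$$
The floor function is the basic example.

**Positional encoding.** We rescale periodic activations to have period $2\pi$. A *phase formula* has an ordinary input $x$ and angular inputs $\theta\in\mathbb R^m$. The angles may enter only through expressions
$$p(k\cdot\theta+g),$$
where $p$ is a periodic gate, $k\in\mathbb Z^m$ is part of the shape, and $g$ is a phase formula. Thus the formula sees an angle only through periodic encodings. Substituting $\theta=\omega t+\theta_0$ gives an ordinary formula.

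All boxes have nonempty interior. A vector is *independent* if its entries are linearly independent over $\mathbb Q$.

### 2.2 Universal Approximation Property

We say that $\mathcal A$ has the *fixed-size UAP* if, for each $d$, there is a shape whose formulas uniformly approximate every continuous function on $[0,1]^d$. Every superexpressive family in the sense of [3] has this property.

To specify the activations, let $\mathbb R_{\mathcal G}$ be the real field with multisummable series [17]. Call a function *regular* if it is $C^\infty$ and, near each point, definable in $\mathbb R_{\mathcal G}$. Every real-analytic function is regular. Let $\mathcal H$ be the smallest field of germs at $s=0^+$ that contains $\mathbb R$ and $s$ and is closed under exp, $\log|\cdot|$, and substitution of germs tending to zero into regular functions defined near the origin.

**Assumption 1.** Each $\sigma\in\mathcal A$ is of one of two types.

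- It is analytic outside a finite set, and the germs $\sigma(\pm1/s)$ belong to $\mathcal H$.
- It is periodic, and analytic outside finitely many points per period.

In both cases, the germs $\sigma(t_0\pm s)$ at each exceptional point $t_0$ belong to $\mathcal H$.

This assumption is in force throughout. It holds for the base gates and, by the chain rule, passes to derivatives. It also holds for arctan, the sawtooth and triangle waves, and erf (Appendix C), and for arcsin and $\Gamma|_{(0,\infty)}$ extended by zero. ReLU, tanh, SiLU and softplus are formulas in the base gates. Exact GELU is a formula in erf.

Approximation on a finite vocabulary is always possible, by the argument of [3].

**Lemma 2.** For distinct reals $v_1,\dots,v_r$, any reals $y_1,\dots,y_r$ and any $\varepsilon>0$, there are $A,\beta,w$ with $|A\sin(\beta e^{wv_i})-y_i|<\varepsilon$ for all $i$.

### 2.3 Positional encodings and tokenizers

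A *first integral* is a phase formula $G(\theta)$ that is analytic and nonconstant on some box and satisfies
$$\omega\cdot\nabla G=\text{constant}$$
there, for some independent vector $\omega$. Examples are $\arcsin(\sin\theta)$ with $\omega=1$, and $\sin(\sqrt2\arcsin(\sin\theta_1)-\theta_2)$ with $\omega=(1,\sqrt2)$.

**Lemma 3.** If a first integral exists, then some formula is a tokenizer.

The proof calls a position $t$ valid when $\omega t$ lies in a small box modulo $2\pi$. The first integral supplies a label that is constant during each visit to the box. Invalid positions are set to zero, and finitely many shifted copies cover all positions.

## 3 The Non-Universal Approximation Property without First Integrals

We first consider formulas whose periodic gates receive bounded arguments. A *tame sequence* on a compact box is a sequence of phase formulas of one shape in which the arguments of all periodic gates are uniformly bounded. The parameters are otherwise unrestricted.

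**Lemma 4.** If a tame sequence converges uniformly, then on some smaller box its limit is analytic and equal to a phase formula.

So an approximate identity among tame sequences yields an exact one. The next theorem removes the bound on the arguments.

**Theorem 5.** Suppose that no first integral exists. Let formulas $F_n$ of one shape converge in measure to a continuous function $f$ on a compact interval. Then every subinterval contains a smaller interval on which $f$ is analytic and equal to a formula.

We outline the proof, which is in Appendix D. We pass through the gates in order and introduce a new angle whenever a periodic gate receives a new unbounded argument. The angles are sorted by their speed of rotation.

An argument could depend strongly on a fast angle and yet move slowly, through cancellation. We show that this would produce a first integral. Without one, each angle is driven only by strictly slower angles, and Kronecker's theorem supplies valid positions near every combination of their values. The angles therefore act as free variables, and $f$ is the limit of a tame sequence.

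## 4 The Universal Approximation Property with Tokenizers

We can now state the characterization.

**Theorem 6.** Under Assumption 1, the following are equivalent.

1. $\mathcal A$ has the fixed-size UAP.
2. Some continuous function on $[0,1]$ that is analytic on no interval is a limit in measure of formulas of one shape.
3. A first integral exists.
4. Some formula $\tau$ is a tokenizer.

When they hold, the following shape is universal on $[0,1]^d$, with the parameters inside $\tau$ held fixed:
$$A\sin\Big(\beta\exp\sum_{i=1}^d w_i\,\tau(Mx_i)\Big). \tag{1}$$

In particular, fixed-size universality in $L^p$ is equivalent to fixed-size universality in the uniform norm. Either follows from approximating one nowhere differentiable continuous function. Conditions 3 and 4 involve no limits, so they can be studied algebraically.

**Theorem 7.** Let $\mathcal A=\{\sigma_1,\dots,\sigma_r\}$ consist of non-periodic activations. Suppose that each $\sigma_i'$ agrees, outside a finite set, with a formula over $\{\sigma_1,\dots,\sigma_{i-1}\}$. Then $\mathcal A$ has the fixed-size UAP if and only if some formula agrees on an interval with
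$$\arcsin t\qquad\text{or with}\qquad \sin(\lambda\arcsin t)\ \text{ for an irrational }\lambda .$$

This applies to the sigmoidal activations arctan and erf. The first has the fixed-size UAP, since $\arcsin t=\arctan(t/\sqrt{1-t^2})$. The second behaves differently.

**Theorem 8.** The family $\{\operatorname{erf}\}$ does not have the fixed-size UAP. No sequence of its formulas of one shape converges in measure to arcsin on any interval.

**Remark 9.** Theorem 8 covers networks of any fixed width and depth that combine exact GELU with sine layers, learned sinusoidal encodings, ReLU, tanh, softmax and layer normalization. No bound on the weights is required.

## 5 Conclusion

For the activations in Assumption 1, universality at fixed size has a single mechanism. Whenever some shape is universal, the same gates express an exact tokenizer, and the shape (1) is universal too. Otherwise every continuous limit is locally a formula on a dense open set.

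The results are qualitative and give no approximation rates. The criterion concerns formulas in which products, derivatives and the base gates are available. Its negative conclusions therefore apply to ordinary networks, whereas its positive conclusions may use these extra operations. Activations outside Assumption 1, and formulas containing an integration operator as in [6], are not covered.

## Appendix A Table of Notations

| Notation | Explanation |
|---|---|
| $U$, $z=(x,\theta)$ | A compact box and its coordinates |
| $h=(h_n)$ | A sequence of functions, with the index usually omitted |
| $O(\cdot)$, $o(\cdot)$ | Estimates as $n\to\infty$, uniform on the current box |
| $\mathbb F$, $\mathcal K_j$, $E_j$ | A valued field, its scale fields, and fields of expansions |
| $u_j$, $W_\ell$, $\omega_j$ | Phases, their speeds, and their limiting relative frequencies |
| $D$ | Differentiation along the encoded input |
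| $\nabla_\ell$ | The gradient in the coordinates of level $\ell$ |

## Appendix B Kronecker Approximation Theorem and Other Cited Results

**(R1) Kronecker.** If $\omega\in\mathbb R^m$ is independent, every orbit $\{\theta+t\omega:t\ge0\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^m$.

**(R2) Tameness [17].** The structure $\mathbb R_{\mathcal G}$ is o-minimal and polynomially bounded. It defines restricted analytic functions and, on small intervals $[0,r]$, the sums of real series that are Borel summable in the positive direction. Its expansion by exp is o-minimal.

Unless specified otherwise, *definable* refers to this expansion. We use cell decomposition freely. In particular, a definable set is either null or has interior.

**(R3) Limit sets [18].** A Hausdorff limit of compact sets of dimension at most $e$, taken from one definable family, is definable and has dimension at most $e$.

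**(R4) Regular functions [19, 20].** A regular function with zero Taylor series at a point vanishes near that point. Given finitely many regular germs at $0$, not all zero, there is a proper regular map $\pi$ from a manifold with regular charts onto a neighborhood of $0$ with the following property. Near each point, in suitable regular coordinates, the ideal generated by the pullbacks of the germs is generated by one monomial.

**(R5) Wilkie inequality [21].** Let $\mathcal K\subset\mathcal K'$ be elementary extensions of $\mathbb R_{\mathcal G}$, where $\mathcal K'$ is the definable closure of $\mathcal K\cup\{\mu\}$. Let $\mathcal O$ be a convex subring of $\mathcal K'$ that does not contain $\mathcal K$ and is preserved by all continuous $\mathbb R_{\mathcal G}$-definable functions $\mathbb R\to\mathbb R$. Write $v$ for its valuation. If $v(\mu)\notin v(\mathcal K)$, then the two residue fields coincide and $v(\mathcal K')=v(\mathcal K)+\Lambda v(\mu)$. Here $\Lambda\subset\mathbb R$ is the field of exponents of the definable power functions.

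**(R6) New constants [22, Chapter 3 and Section 5.1].** Let $(F,\delta)$ be a differential field with constants $\mathbb C$, and suppose that a differential extension $F(T)$ has further constants. Then $T$ is transcendental over $F$. If $\delta T\in F$, then $\delta(T-a)=0$ for some $a\in F$. If $\delta T/T\in F$, then $\delta(T^q/a)=0$ for some $a\in F^\times$ and integer $q\ge1$.

**(R7) Rosenlicht [15, Theorem 2].** Let $L\subset M$ be differential fields with constants $\mathbb C$, with $L$ algebraically closed and $M$ algebraic over $L(T)$. Suppose that $a'+\sum c_if_i'/f_i\in L$, where $a\in M$, $f_i\in M^\times$, and the constants $c_i$ are linearly independent over $\mathbb Q$.

- If $T'\in L$, then every $f_i\in L$ and $a\in L+\mathbb CT$.
- If $T'/T\in L$, then $a\in L$ and $f_i^{\,q}\in L\,T^{\nu_i}$ for some integers $q\ge1$ and $\nu_i$.

## Appendix C Proofs for Section 2

### C.1 The error function satisfies Assumption 1

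The function erf is odd and analytic. For $s>0$,
$$1-\operatorname{erf}(1/s)=\frac{s\,e^{-1/s^2}}{\sqrt\pi}\,\Psi(s^2),\qquad \Psi(u)=\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1+ut}} .$$
The integral exhibits $\Psi$ as the Borel sum of its Taylor series in the positive direction. So $s\mapsto\Psi(s^2)$ is regular by (R2), and the germs of erf at infinity lie in $\mathcal H$. The Gamma function is treated in the same way through Stirling's series [17].

### C.2 Proof of Lemma 2

By Rolle's theorem, a nontrivial combination $\sum q_ie^{wv_i}$ has at most $r-1$ real zeros in $w$. There are countably many rational combinations, so $(e^{wv_i})_i$ is independent for some $w$. Take $A>\max|y_i|$ and choose $\beta$ by (R1). ∎

### C.3 Proof of Lemma 3

Let $G$ be analytic and nonconstant on an open box $B$, with $\omega\cdot\nabla G=c$. For a small cube $C=(-\varepsilon,\varepsilon)^m$, call $t$ *valid* if $\omega t\in C+2\pi\mathbb Z^m$. The indicator $\chi(t)$ of validity is a formula, because validity means that $\cos\omega_jt>\cos\varepsilon$ for all $j$. A *visit* is an interval $\{t:\omega t-2\pi k\in C\}$ with $k\in\mathbb Z^m$.

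**Step (1): Labeling visits.** We construct a vector of formulas $P(t)$ that is constant on each visit, such that valid positions with equal labels are a bounded distance apart.

If $c\ne0$, fix $\theta^1\in B$ and take $P(t)=G(\theta^1+\omega t)-ct$. This works for small $\varepsilon$, because $G$ is periodic and is bounded on $\theta^1+C$.

If $c=0$, let $V$ be the orthogonal complement of the span of $\nabla G(B)$. Then $\omega\in V\ne\mathbb R^m$. Choose $\theta^1,\dots,\theta^r\in B$ whose gradients form a basis of $V^\perp$, and put
$$\widehat G(\eta)=\big(G(\theta^i+\eta)\big)_{i\le r},\qquad P(t)=\widehat G(\omega t).$$
Near $0$, the map $\widehat G$ is invariant along $V$ and is a local diffeomorphism on $V^\perp$. So for small $\varepsilon$ and $\eta,\eta'\in C$, we have $\widehat G(\eta)=\widehat G(\eta')$ exactly when $\eta-\eta'\in V$. In particular, $P$ is constant on visits.

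If $t,t'$ lie in visits $k,k'$ and have equal labels, then $k-k'\in V\cap\mathbb Z^m$. The span $V_0$ of this lattice is a proper rational subspace, so it does not contain the independent vector $\omega$. Therefore
$$|t-t'|\le \operatorname{diam}C/\operatorname{dist}(\omega,V_0).$$

**Step (2): Covering all positions.** By (R1) and compactness of the torus, there are shifts $s_1,\dots,s_q$ such that, for every $t$, some $t+s_i$ is valid. The vector
$$\big(\chi(t+s_i),\ \chi(t+s_i)P(t+s_i)\big)_{i\le q}$$
takes finitely many values on bounded intervals, and its level sets have uniformly bounded diameter. Its range is countable, so some linear functional is injective on that range. Composing with this functional gives a tokenizer. ∎

## Appendix D Proofs for Section 3

A *definable sequence* is a sequence of functions from one definable family. Tame sequences are definable. To *refine* means to pass to a subsequence and to a smaller compact box. Every argument below refines finitely many times.

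### D.1 Definable sequences

**Lemma 10.** Let $h$ be a definable sequence. After refining, the following hold.

1. Every $h_n$ is $C^2$ and has the same constant sign, possibly zero.
2. Either $|h|\to\infty$ uniformly, or $h$ converges in $C^1$ to a definable function that is identically zero or nowhere zero.
3. If the gradient of $h$ in some of the coordinates tends uniformly to infinity in norm, there is an open cone in those coordinates along whose unit vectors the derivative of $h$ is at least $\Lambda_n\to\infty$.

*Proof.* The points near which $h_n$ fails to be $C^2$ of constant sign form a definable family of compact sets with empty interior. By (R3), some box avoids these sets along a subsequence. This gives item 1.

Along a further subsequence, the graphs of $h_n/(1+|h_n|)$ converge to a definable set of dimension at most $\dim U$. Over a small box, this set is a finite union of disjoint continuous graphs. The graphs in our sequence are connected, so a subsequence converges uniformly to one of them. After shrinking the box, the limit is identically $1$, $-1$ or $0$, or it avoids all three values.

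Apply the same argument to the partial derivatives. If $h$ is bounded, none of them can tend uniformly to infinity, so the convergence is in $C^1$. This gives item 2.

For item 3, apply item 2 to the normalized gradient and shrink the box until its limit is nearly constant. ∎

### D.2 Proof of Lemma 4

We prove Lemma 4 together with a bound on repeated logarithms.

**Lemma 11.** For each shape there is an integer $J$ with the following property. Let $h^0$ be a tame sequence of that shape, and put $h^{i+1}=\log|h^i-c^i|$, where the $c^i$ are sequences of constants. Suppose that the functions $h^i-c^i$ are $C^1$ and nowhere zero. Then $|\nabla h^i|$ cannot tend uniformly to infinity for all of $i=1,\dots,J+1$.

**Step (1): A valued field.** Let ${}^*\mathbb R$ be a nonprincipal ultrapower of $\mathbb R$ indexed by $n$. Fix an ultrafilter on $U$ containing all sets of full measure, and call its members *large*. Let $\mathbb F$ be the corresponding ultrapower of ${}^*\mathbb R$. Every sequence of functions on $U$ defines an element of $\mathbb F$, and sequences of constants form the subfield ${}^*\mathbb R$.

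An element is *finite*, or *infinitesimal*, if its value in ${}^*\mathbb R$ is so on a large set. The finite elements form a convex subring $\mathcal O$ preserved by all continuous functions $\mathbb R\to\mathbb R$. Let $v$ be its valuation.

A *domain* is a large, connected, open, definable set. By cell decomposition, every large definable set contains a domain.

**Step (2): Scales and expansions.** We construct fields $\mathcal K_0={}^*\mathbb R\subset\mathcal K_1\subset\cdots\subset\mathbb F$. Each $\mathcal K_j$ is the $\mathbb R_{\mathcal G}$-definable closure of $\mathcal K_{j-1}$ and an element $e^{\psi_j}$ with $v(e^{\psi_j})\notin v(\mathcal K_{j-1})$.

By (R5), every finite element of $\mathcal K_j$ is a real number plus an infinitesimal. Moreover, every nonzero element has the form
$$c\,\exp\Big(\sum_{i\le j}\alpha_i\psi_i\Big)(1+a),\tag{2}$$
with $c\in{}^*\mathbb R$, $\alpha_i\in\mathbb R$ and $a\in\mathcal K_j$ infinitesimal.

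A *profile* is a regular function $G(z,a)$ near $V\times\{0\}$, for some domain $V$, with the following property. Each Taylor coefficient $G_\beta(z)$ in the variables $a$ is analytic on $V$ and equals a phase formula whose periodic gates have bounded arguments there.

Let $E_j$ be the ring of finite sums of elements $\lambda G(z,a)$, where $\lambda\in\mathcal K_j$, $G$ is a profile, and $a$ is a tuple of infinitesimals in $\mathcal K_j$. The construction will maintain $\psi_j\in E_{j-1}$.

**Step (3): A normal form.** We claim that every nonzero element of $E_j$ equals a single term $\lambda G(z,a)$ with $G_0$ nowhere zero on its domain.

First factor out the coefficient $\lambda$ of largest absolute value. The ratios of the coefficients are reals plus infinitesimals, so the sum becomes one term $\lambda G(z,a)$.

The ring of formal power series in $a$ is Noetherian. So there are points $z_1,\dots,z_r\in V$ such that the Taylor series of the $G(z_i,\cdot)$ generate the ideal of the Taylor series of all the $G(z,\cdot)$. This ideal is nonzero, since otherwise $G$ would vanish near $V\times\{0\}$ by (R4).

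Apply (R4) to these $r$ germs. The preimage under $\pi$ of a small closed ball is covered by finitely many compact coordinate cubes on which $\pi$ is $\mathbb R_{\mathcal G}$-definable. The fact that their images cover the ball transfers to $\mathcal K_j$. Hence $a$ has a preimage over $\mathcal K_j$ in one of the cubes.

By Step (2), this preimage is infinitesimally close to a real point. In the coordinates of (R4) centered at that point, we have $\pi(0)=0$ and $a=\pi(b)$, with $b$ an infinitesimal tuple in $\mathcal K_j$. The pullbacks of the $r$ germs generate an ideal $(b^\gamma)$.

For every $z\in V$, the Taylor series of $G(z,\pi(b))$ in $b$ is thus divisible by $b^\gamma$. If $\gamma_i>0$, the restriction of this function to $b_i=0$ has zero Taylor series at each $(z,0)$, so it vanishes nearby. The quotient by $b_i$ is then regular. Repeating this division gives
$$G(z,\pi(b))=b^\gamma\widetilde G(z,b).$$
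The Taylor coefficients of $\widetilde G$ are finite real combinations of those of $G$, so $\widetilde G$ is a profile. Since the pullbacks generate $(b^\gamma)$, some $\widetilde G_0(z_i)$ is nonzero. By analyticity, $\widetilde G_0$ is nonzero almost everywhere on $V$, and hence on a smaller domain. This proves the claim.

It follows that $E_j$ is a field. Its finite elements have the form $G(z,a)$, and they differ from $G_0(z)$ by an infinitesimal.

**Step (4): Applying gates.** We first check three closure properties.

- *Regular germs.* Infinitesimal elements of $E_j$ are given by profiles with $G_0=0$. Substituting these into a regular germ gives a profile.
- *Logarithms.* By the normal form, (2) and $\psi_i\in E_{i-1}$, the field $E_j$ is closed under $\log|\cdot|$.
- *Exponentials.* Let $h\in E_j$. If $v(e^h)=v(\lambda)$ for a positive $\lambda\in\mathcal K_j$, then $h-\log\lambda$ is a finite element $G(z,a)$, and $e^h=\lambda e^{G(z,a)}\in E_j$. Otherwise we put $\psi_{j+1}=h$.

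Now apply a gate $\sigma$ to $h\in E_j$. Suppose first that $h$ is infinite, or infinitesimally close to a real constant. Then $\sigma(h)$ is a constant or a germ from $\mathcal H$ evaluated at a positive infinitesimal of $E_j$. The three properties place it in some $E_{j'}$, with $j'-j$ bounded in terms of $\sigma$.

Otherwise $h=G(z,a)$ with $G_0$ nonconstant. On a smaller domain, $G_0$ avoids the exceptional points of $\sigma$. Then $\sigma\circ G$ is a profile, since its Taylor coefficients are polynomials in the $G_\beta$ and the $\sigma^{(i)}(G_0)$.

For a periodic gate $p(k\cdot\theta+h)$, tameness gives $h=G(z,a)$ with $G_0$ bounded on a domain. If $k\cdot\theta+G_0$ is nonconstant, the preceding paragraph applies. If it is a constant $t_0$, the argument of $p$ is $t_0$ plus the infinitesimal $h-G_0\in E_j$, and the first case applies.

The input $x$ and the parameters lie in $E_0$. So a tame sequence belongs to some $E_j$ with $j\le J$, where $J$ depends only on its shape.

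**Step (5): Proof of Lemma 4.** A uniformly convergent tame sequence is a finite element $G(z,a)$. Its limit agrees with $G_0$ on a large set. By Lemma 10, we may assume that the limit is definable. The set of agreement is then definable and not null, so it contains a box. ∎

**Step (6): Proof of Lemma 11.** Suppose that all the gradients tend to infinity, and refine so that Lemma 10(3) applies to each of them. Let $i\ge1$ and $c\in{}^*\mathbb R$. The set where $h^i-c$ has a finite value contains no two points whose difference lies in the cone. It is therefore contained in a Lipschitz graph and is null. So $h^i-c$ is infinite in $\mathbb F$.

Write $E_{-1}={}^*\mathbb R$. By the normal form and (2), a nonzero $e\in E_j$ satisfies $\log|e|\in E_{j-1}+\mathcal O$. Adding a finite element to an infinite one changes its logarithm by an infinitesimal. Starting from $h^0\in E_j$, induction therefore gives $h^i\in E_{j-i}+\mathcal O$. At $i=j+1$, some $h^i-c$ is finite, a contradiction. ∎

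### D.3 Valid positions

A *frame* consists of the following data.

- A compact box $U=I\times\prod_j I_j$ with $I_j\subset(0,2\pi)$.
- A level $\ell(j)\in\{1,\dots,L\}$ for each angle $\theta_j$. The input $x$ has level $0$.
- For each angle, a tame $C^2$ sequence $u_j$ that depends only on coordinates of level less than $\ell(j)$.

These data define, recursively by level, the vector field
$$D=\partial_x+\sum_j(Du_j)\,\partial_{\theta_j}.$$
We require positive definable sequences $W_0=1,W_1,\dots,W_L$, where $W_\ell$ depends only on levels below $\ell$, such that:

- **(F1)** $W_{\ell-1}/W_\ell\to0$ in $C^1$.
- **(F2)** For $\ell(j)=\ell$, the ratio $Du_j/W_\ell$ converges uniformly to a continuous definable function $\omega_j$.
- **(F3)** The vector $\omega^\ell=(\omega_j)_{\ell(j)=\ell}$ is independent at almost every point.

Refining preserves these conditions. Starting from $x$, compute $\theta_j=u_{j,n}\bmod2\pi$ level by level. The position $x$ is *valid* if all the resulting coordinates lie in their intervals. In that case we denote the resulting point by $z_n(x)\in U$.

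**Lemma 12.** For each nonempty open set $\Omega\subset U$,
$$\liminf_n\big|\{x:z_n(x)\in\Omega\}\big|>0 .$$

*Proof.* We induct on the number $\ell$ of levels. The case $\ell=0$ is trivial. Write $z'$ for the coordinates below level $\ell$. We may assume that $\Omega=\Omega'\times B$ is a product of open boxes. Fix an open box $B'$ with closure in $B$.

Choose a point of $\Omega'$ at which $\omega^\ell$ is independent. By (R1), continuity and compactness of the torus, there are $T,\eta>0$ and a closed ball $K\subset\Omega'$ around this point with the following property. For every $z'\in K$ and every $\theta$, the orbit $\theta+t\omega^\ell(z')$ spends time at least $\eta$ in $B'$ during $[0,T]$.

Next, (F1) and induction on $\ell$ give
$$D\frac1{W_\ell}=\frac{D(W_{\ell-1}/W_\ell)}{W_{\ell-1}}+\frac{W_{\ell-1}}{W_\ell}\,D\frac1{W_{\ell-1}}=o(1).\tag{3}$$
Suppose that $z'_n(x)\in K$. Put $w=W_\ell(z_n'(x))$ and follow the positions $x+t/w$ for $0\le t\le T$.

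While $z'_n$ stays in the interior of its box, it is an integral curve of $D$. By (3), $W_\ell/w\to1$ along this curve. Its velocity with respect to $t$ is then $O(W_{\ell-1}/w)=o(1)$. So for large $n$ it stays in $\Omega'$ throughout $[0,T]$.

By (F2), the angles of level $\ell$ advance by $t\omega^\ell(z_n'(x))+o(1)$, uniformly in $x$ and $t$. Hence a proportion at least $\eta/T$ of $[x,x+T/w]$ is mapped into $\Omega$. By Vitali's covering lemma, a disjoint subfamily of these intervals has total length at least $\frac15|\{x:z_n'(x)\in K\}|$. The induction hypothesis bounds this from below. ∎

### D.4 Cancellation produces a first integral

**Lemma 13.** Suppose that no first integral exists. In a frame, let $h$ be a tame sequence that depends only on levels at most $\ell$, with $\rho=|\nabla_\ell h|>0$. After refining, $|Dh|\ge cW_\ell\rho$ for a constant $c>0$.

*Proof.* The case $\ell=0$ is immediate. Let $\ell\ge1$ and write $W=W_\ell$. Denote the lower coordinates by $z'$ and those of level $\ell$ by $\theta$. If the claim fails, Lemma 10 lets us assume
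$$Dh=o(W\rho).\tag{4}$$
After refining, $|\nabla_\ell\log\rho|$ is either bounded or tends uniformly to infinity. In the latter case, we also arrange Lemma 10(3) for $\log\rho$. Fix an interior point $\theta^*$, and put $h^*=h(z',\theta^*)$ and $\rho^*=\rho(z',\theta^*)$.

**Case 1: the gradient of $\log\rho$ is bounded.** Then $\rho/\rho^*$ is bounded above and away from zero. So $Y=(h-h^*)/\rho^*$ is bounded. After refining, it converges in $C^1$ to a function $G$ with $\nabla_\ell G\ne0$. Dividing (4) by $W\rho^*$ gives
$$\frac{DY}{W}+\kappa Y+d\to0,\qquad \kappa=\frac{D\rho^*}{W\rho^*},\quad d=\frac{Dh^*}{W\rho^*}.$$
By (F1) and (F2), $DY/W\to\omega^\ell\cdot\nabla_\ell G$.

Fix $z'$ such that $\omega=\omega^\ell(z')$ is independent. Then $\kappa$ and $d$ are sequences of numbers. Evaluating at two angles where $G$ differs shows that they converge, say to $\kappa_\infty$ and $d_\infty$. Thus
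$$\omega\cdot\nabla G=-\kappa_\infty G-d_\infty .$$
The sequence $Y(z',\cdot)$ is tame, so by Lemma 4 the function $G(z',\cdot)$ is an analytic phase formula on some box. If $\kappa_\infty=0$, it is a first integral. Otherwise $\log|\kappa_\infty G+d_\infty|$ is one. Both contradict the hypothesis.

**Case 2: the gradient of $\log\rho$ tends to infinity.** Shrink the range of $\theta$ to a compact box inside the open cone based at $\theta^*$. Along the segment from $\theta^*$ to $\theta$, the function $\log\rho$ increases with slope at least $\Lambda_n\to\infty$. Hence
$$\rho^*=o(\rho),\qquad |h-h^*|\le\rho/\Lambda_n .$$
Evaluating (4) at $\theta^*$ gives
$$Dh^*=(Dh)(z',\theta^*)-\sum_{\ell(j)=\ell}(Du_j)\,\partial_{\theta_j}h(z',\theta^*)=O(W\rho^*).$$
So $D(h-h^*)=o(W\rho)$. Refine so that $h-h^*$ is nowhere zero. The tame sequence $h^1=\log|h-h^*|$ then satisfies $|\nabla_\ell h^1|\to\infty$, and it satisfies (4) with its own gradient in place of $\rho$.

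Repeat the argument with $h^1$. Case 1 is impossible, so Case 2 occurs $J+1$ times in succession, where $J$ is given by Lemma 11 for the shape of $h(z',\cdot)$. Fixing $z'$ in the final box contradicts that lemma. ∎

### D.5 Adding a phase

**Lemma 14.** Suppose that no first integral exists, and let $h$ be a tame sequence in a frame. After refining and adding at most one angle to the frame,
$$h=\sum_j r_ju_j+c+b,$$
where $r_j\in\mathbb Q$, $c$ is a sequence of constants, and $b$ is a bounded tame sequence.

*Proof.* We use Lemma 10 at each comparison.

**Step (1): Removing bounded dependence.** Consider the highest level $\ell$ on which $h$ depends. If $\nabla_\ell h$ is bounded, freeze the coordinates of that level. This changes $h$ by a bounded tame sequence. Continue downward.

If all coordinates become frozen, we are done. Otherwise $h=g+b$, where $b$ is bounded, $g$ depends only on levels at most $s$, and $|\nabla_sg|\to\infty$. By Lemma 13, $W_s=o(|Dg|)$.

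**Step (2): Choosing a level.** Let $k$ be the least index with $Dg=O(W_k)$, or put $k=L+1$ if there is none. Then $k>s$ and $W_{k-1}=o(|Dg|)$. If $k\le L$, let $\omega$ be the limit of $Dg/W_k$. We use the first of the following cases that applies.

- If $k=L+1$, or if $\omega$ vanishes on a box, restrict to that box if necessary and insert a new level directly above $k-1$. Give it the single phase $g$ and the speed $|Dg|$.
- If $\omega=\sum_{\ell(j)=k}r_j\omega_j$ on a box, with rational $r_j$, restrict to that box and restart with $\tilde h=g-\sum r_ju_j$.
- Otherwise, add $g$ as a phase of level $k$. Each nontrivial rational relation among the frequencies holds only on a definable set without interior, so (F3) is preserved.

A new angle receives any compact interval in $(0,2\pi)$. In the first and third cases we obtain a frame and the required decomposition.

**Step (3): Termination.** At a restart, $\tilde h$ depends only on levels below $k$, and $D\tilde h=o(W_k)$. Step (1) writes $\tilde h=\tilde g+\tilde b$, with the same restriction on levels. By Lemma 10, the bounded sequence $\tilde b$ has bounded gradient, so $D\tilde b=O(W_{k-1})$. Hence $D\tilde g=o(W_k)$, and any further restart has a smaller index $k$. ∎

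### D.6 Proof of Theorem 5

Start with the frame that has no angles and whose box is the given subinterval. We show by induction through the shape that each subformula of $F_n$ equals $h_n(z_n(x))$ at all valid positions, for some tame sequence $h$. Refining and adding angles only shrink the set of valid positions, so earlier identities persist.

The claim is clear for the input and the parameters. It is preserved by sums, products and non-periodic gates.

For a periodic gate $p$ with argument $h$, apply Lemma 14, and let $q$ be a common denominator of the $r_j$. Replace each $u_j$, $\theta_j$ and $I_j$ by $u_j/q$, $\theta_j/q$ and $I_j/q$. The result is a frame, and tame sequences remain tame. Every position that is now valid was valid before, with old angles equal to $q$ times the new ones.

We may therefore assume that $r=(r_j)$ is an integer vector. At valid positions,
$$p(h)=p\big(r\cdot\theta+(c\bmod2\pi)+b\big),$$
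and the right side is tame. This completes the induction.

Let $h$ represent the output $F_n$, and apply Lemma 10 to it. By Lemma 12 and convergence in measure, every nonempty open $\Omega\subset U$ contains points $z_n(x_n)$ with $F_n(x_n)-f(x_n)\to0$. So $|h|$ does not tend to infinity, and its continuous limit $G$ satisfies $G(x,\theta)=f(x)$ throughout $U$. Fix $\theta$ and apply Lemma 4. ∎

## Appendix E Proofs for Section 4

### E.1 Proof of Theorem 6

Condition 1 implies condition 2, because nowhere differentiable continuous functions exist. Condition 2 implies condition 3 by Theorem 5, and condition 3 implies condition 4 by Lemma 3.

Assume condition 4, and let $f$ be continuous on $[0,1]^d$. The map $x\mapsto(\tau(Mx_i))_{i\le d}$ takes finitely many values, and its level sets have diameter at most $C\sqrt d/M$. For large $M$, the function $f$ varies by less than $\varepsilon$ on each level set. Choose a linear functional that separates the values, and apply Lemma 2 with one value of $f$ from each level set. This gives a formula of shape (1) with error less than $2\varepsilon$. ∎

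### E.2 Proof of Theorem 7

If arcsin is a formula on an interval, substituting $t=\sin\theta$ gives the first integral $\theta$. If $\sin(\lambda\arcsin t)$ is one, then $\sin\lambda\theta_1$ and $\cos\lambda\theta_1$ are phase formulas on a small interval. So $\sin(\lambda\theta_1-\theta_2)$ is a first integral, with $\omega=(1,\lambda)$. In both cases Theorem 6 applies.

Conversely, let $G$ be a first integral, and put $\delta=\omega\cdot\nabla$. Expand the derivative gates using the hypothesis on the $\sigma_i'$. Shrink the box so that each argument of a gate is constant or avoids the exceptional points.

Then $G$ lies in a tower of fields of meromorphic functions that starts at $\mathbb C$. Each step adjoins one of
$$e^{i\theta_j},\quad e^f,\quad e^{if},\quad\log|f|,\quad\sigma_i(f),$$
where $f$ is a real element already present, and $\sigma_i'(f)$ is constructed before $\sigma_i(f)$. At each step $F\subset F(T)$, either all $\partial_jT$ or all $\partial_jT/T$ lie in $F$. So every field is closed under partial derivatives. The real and imaginary parts of its elements are locally phase formulas.

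We claim that the tower contains a nonconstant affine function, or a function $e^{\xi\cdot\theta}$ with $0\ne\xi\in\mathbb C^m$ and $\xi\cdot\omega=0$. If all $\partial_jG$ are constant, then $G$ is affine. Otherwise some $\partial_jG$ is a nonconstant element killed by $\delta$. Let $F(T)$ be the first field that contains such an element, and apply (R6).

- If $\delta(T-a)=0$, the partial derivatives of $T-a$ lie in $F$ and are killed by $\delta$. They are therefore constant, and $T-a$ is affine.
- If $\delta(T^q/a)=0$, the same reasoning applies to logarithmic derivatives. So $T^q/a$ is a multiple of $e^{\xi\cdot\theta}$ with $\xi\cdot\omega=0$.

Neither function is constant, since $T$ is transcendental over $F$. This proves the claim.

If $\operatorname{Re}\xi\ne0$, then $\log|e^{\xi\cdot\theta}|$ is a nonconstant affine phase formula. If $\operatorname{Re}\xi=0$, some entry $\lambda$ of $\xi/i$ is irrational, because $\omega$ is independent.

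Freezing all angles but one, we find that $\theta$, or both parts of $e^{i\lambda\theta}$, are phase formulas on an interval. By the addition rule for sine, these are formulas in $t=\sin\theta$ and $\cos\theta=\pm\sqrt{1-t^2}$. On a smaller interval, $\theta$ equals $\pm\arcsin t$ plus a constant, which finishes the proof. ∎

### E.3 Proof of Theorem 8

By Theorems 5–7, it suffices to show that neither function in Theorem 7 is a formula over $\{\operatorname{erf}\}$ on an interval. Suppose that one is, and substitute $t=\sin\theta$.

We work in the algebraically closed field of complex Puiseux series at a real point where all subformulas are analytic. Conjugation acts on the coefficients, and we call its fixed elements real.

Let $L_0$ be the algebraic closure of $\mathbb C(e^{i\theta})$. Then $\theta$ or $e^{i\lambda\theta}$ lies at the top of a tower in which $L_{s+1}$ is the algebraic closure of $L_s(T)$. Here $T$ is one of $e^f$, $e^{if}$, $\log|f|$ and $\operatorname{erf}f$, with $f\in L_s$ real. In the last case we arrange that $e^{-f^2}\in L_s$. All these fields are stable under conjugation, and we may assume that each $T$ is transcendental over $L_s$.

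A *Gaussian term* over a field $L$ is a product $yg'$ with $y,g\in L$ and $y'=-2gg'y$. A *relation* over $L$ is an identity
$$\lambda=a'+\sum_jc_j\frac{f_j'}{f_j}+ir\frac{u'}{u}+(\text{a sum of Gaussian terms}),\tag{5}$$
where $a\in L$, $u,f_j\in L^\times$, $c_j\in\mathbb C$, $r\in\mathbb Q$, and the $f_j$ are real.

The top field has a relation with irrational real $\lambda$. Indeed, use $\lambda=-iu'/u$ with $u=e^{i\lambda\theta}$, or $\sqrt2=(\sqrt2\,\theta)'$. We show that a relation over $L_{s+1}$ gives one over $L=L_s$ with the same $\lambda$.

**Step (1): Removing new Gaussian terms.** For each nonzero Gaussian term, apply (R7) to $y'/y+(g^2)'=0$.

If $T'\in L$, then $y\in L$ and $g^2=cT+b$, with $c\in\mathbb C$ and $b\in L$. When $c=0$, the term is already over $L$. When $c\ne0$, the term equals $y(g^2)'/(2g)$ and has trace zero over $L(T)$. In this case we put $N=1$.

If $T'/T\in L$, then $g\in L$ and $y^q\in LT^\nu$. When $\nu=0$, the term is over $L$. Choose $N$ larger than every $|\nu|$ that occurs. When $\nu\ne0$, write $\nu/(qN)=e/d$ in lowest terms, so that $d\ge2$. The minimal polynomial of $y$ over $L(T^N)$ has the form $X^d-b(T^N)^e$, and the term has trace zero.

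Take a finite extension of $L(T^N)$ that is stable under conjugation and contains all elements of (5). Apply its trace and divide by its degree. The new Gaussian terms disappear. The elements $f_j$ and $u$ are replaced by their norms, and the norms of the $f_j$ are real. We obtain a relation whose Gaussian terms are all over $L$.

**Step (2): Separating the coefficients.** The identity
$$\frac{u'}{u}=\frac12\,\frac{(u\bar u)'}{u\bar u}+\frac12\,\frac{(u/\bar u)'}{u/\bar u}$$
lets us assume that $u\bar u=1$. Then $iru'/u$ is real. Averaging (5) with its conjugate makes the $c_j$ real. Replacing the $f_j$ by power products makes the $c_j$ linearly independent over $\mathbb Q$. If $r\ne0$, they remain independent together with $ir$. If $r=0$, we take $u=1$.

**Step (3): Descending.** Apply (R7) again.

If $T'\in L$, then $u,f_j\in L$ and $a=a_0+cT$ with $a_0\in L$. The term $cT'$ is a Gaussian term over $L$, or a multiple of the logarithmic derivative of a real element of $L$. So (5) is a relation over $L$.

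If $T=e^f$ or $T=e^{if}$, then $a\in L$, $f_j^{\,q}=\tilde f_jT^{\nu_j}$ and $u^q=\tilde uT^\nu$, with $\tilde f_j,\tilde u\in L$. Multiples of $T'/T$ can be absorbed into $a'$. It remains to check that $\tilde f_j$ is real. This is clear when $T$ is real. When $\bar T=1/T$, reality of $f_j$ gives $T^{2\nu_j}\in L$, so $\nu_j=0$ and $\tilde f_j=f_j^{\,q}$. Again we have a relation over $L$.

**Step (4): The base field.** We arrive at a relation over $L_0$. Put $T=e^{i\theta}$. By (R7) with $L=\mathbb C$, the element $g$ in any Gaussian term with $y\ne0$ is constant, so all Gaussian terms vanish. Taking the trace to $\mathbb C(T)$ gives an identity of rational differentials,
$$\lambda\,\frac{dT}{iT}=da+\sum_jc_j\frac{df_j}{f_j}+ir\frac{du}{u},$$
with real $f_j$ and rational $r$.

Conjugation sends $T$ to $1/T$, so each real $f_j$ has the same order at $0$ and at $\infty$. Subtracting the residues at these two points gives
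$$2\lambda=r\,(\operatorname{ord}_\infty u-\operatorname{ord}_0u)\in\mathbb Q .$$
This contradicts the irrationality of $\lambda$. ∎
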